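# A short proof of the oracle property in subgroup analysis for high-dimensional functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Ma and Fang (2022) established an oracle property for a penalized functional regression that identifies subgroups and selects predictors. We give a short, self-contained proof based on one estimate for principal component scores and one deterministic inequality. It allows the same growth of the numbers of subgroups, important predictors and components, covers homogeneous data, and sharpens the rate when some subgroup is small. The printed theorem needs two corrections, both implicit in its original proof. Its error bound must count each subgroup intercept once, and the leading sample eigenvalues of the unimportant predictors must be uniformly bounded in probability. We prove the theorem with these corrections and show that it is false if either is omitted.

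*AMS 2020 subject classifications:* primary 62R10; secondary 62H25.

*Keywords:* Concave fusion; Functional principal components; Oracle property; Subgroup analysis.

## 1. Introduction

Regression on principal component scores is a standard way to relate a scalar response to random curves. Hall and Horowitz [2] obtained its convergence rates for one functional predictor. Kong et al. [6] studied variable selection with a fixed number of functional predictors and many scalar ones.

For heterogeneous populations, Ma and Huang [7] identified subgroups by a concave penalty on the pairwise differences of intercepts. Sun et al. [10] and Sun et al. [9] applied fusion penalties to coefficient functions. Zhang et al. [14] combined fusion of intercepts with selection among a diverging number of functional predictors. Their Theorem 1 states that some local minimizer recovers the subgroups, removes the unimportant predictors and converges at an explicit rate.

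We know of no proof of that theorem other than the original one. It imports four estimates on principal component scores from [6] and derives two further lemmas from them. It then localizes an estimator in a ball and checks optimality conditions for two successive penalized problems, the second following Jeon et al. [3]. Estimates of the imported kind are substantial results, usually obtained by perturbation expansions of the covariance operator; see [2,4,15].

In this paper we simplify the argument in three ways. First, we use a single estimate on the scores and prove it from second-moment bounds. A true score vector and its eigenfunction form an approximate singular pair of the smoothed data operator. The residual has order $n^{-1/2}$ for every component, and dividing it by a singular value gap gives the estimate. No expansion is needed.

Second, we take the ordinary least squares fit of the true model as the candidate. Its error has a closed form, and one inequality handles both penalties.

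Third, the same argument covers one subgroup and several. It also improves the rate of [14] by the factor $(n/g)^{1/2}$, where $g$ is the smallest subgroup size.

The tools are classical. Residual bounds go back to Davis and Kahan [1] and Wedin [12], and we apply one to the Jordan–Wielandt dilation [8]. Sample scores are often treated as singular vectors in multivariate analysis, for example by Jung [5]. The normalized covariance errors and their tail sum in our Lemma 1 appear in Jirak and Wahl [4]. Checking the oracle least squares fit follows Zhang [13] and Ma and Huang [7], and the pairwise-difference argument in Lemma 2 is adapted from [7]. Our contribution is the short route to the theorem that these tools provide.

The theorem cannot be proved exactly as printed. Its Euclidean error bound is stated for all $n$ intercepts, whereas its proof treats the $K$ distinct ones. Its proof also uses a uniform bound over the unimportant predictors, our condition (C0), which the listed assumptions do not imply. We prove the theorem with these two points corrected, and we show that each correction is needed. Condition (C0) holds automatically for $O(n)$ predictors. It also holds for polynomially many if the measurement errors have bounded moments of all orders, and in the whole range allowed in [14] if the observations are uniformly sub-Gaussian.

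Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Functional regression with subgroups

### 2.1. Model

Consider

$$y_i=\mu_i^0+\sum_{j=1}^{p}\langle x_{ij},b_j\rangle+\epsilon_i,\qquad i\in\{1,\dots,n\},$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$. The vectors of centred curves $(x_{i1},\dots,x_{ip})$ are independent and identically distributed over $i$, with arbitrary dependence over $j$. Only $b_1,\dots,b_q$ are nonzero.

A nonrandom partition $\mathcal G^0=\{G_1,\dots,G_K\}$ of the subjects determines the intercepts: $\mu_i^0=\alpha_k^0$ for $i\in G_k$. Thus $\mu^0=Z\alpha^0$, where $Z$ is the $n\times K$ membership matrix. Put $g=\min_k|G_k|$ and $g_{\max}=\max_k|G_k|$.

Let $v_{j1}>v_{j2}>\cdots$ and $\phi_{j1},\phi_{j2},\dots$ be the covariance eigenvalues and orthonormal eigenfunctions of predictor $j$. Write

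$$\sigma_{jk}=v_{jk}^{1/2},\qquad \xi_{ijk}=\langle x_{ij},\phi_{jk}\rangle,\qquad \beta^0_{jk}=\langle b_j,\phi_{jk}\rangle .$$

### 2.2. Estimation

Each curve is observed with noise on a dense grid, and $\hat x_{ij}$ is its local linear estimate (Appendix A). The vector $\epsilon$ is independent of the curves and their measurement errors, which together we call the design.

Let $(\hat v_{jk},\hat\phi_{jk})$ be the eigenpairs of $n^{-1}\sum_i\hat x_{ij}\otimes\hat x_{ij}$ in decreasing order, with the usual sign convention $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$. Put $\hat\xi_{ijk}=\langle\hat x_{ij},\hat\phi_{jk}\rangle$, and let $\xi_{jk},\hat\xi_{jk}\in\mathbb R^n$ collect the scores over subjects.

For a truncation level $s$, let $\hat\Xi_j=(\hat\xi_{j1},\dots,\hat\xi_{js})$ and $\beta_j=(\beta_{j1},\dots,\beta_{js})^\top$. All of $p,q,s,K$ may depend on $n$. The objective function in Theorem 1 of [14] is

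$$Q_n(\mu,\beta)=\frac12\Big\|y-\mu-\sum_{j=1}^p\hat\Xi_j\beta_j\Big\|_2^2+\sum_{i<i'}P(|\mu_i-\mu_{i'}|,\lambda_1)+n\sum_{j=1}^pP(\|\beta_j\|_2,\lambda_2).$$

Here $P(t,\lambda)=\lambda\int_0^t\{1-u/(\gamma\lambda)\}_+\,du$ is the minimax concave penalty [13], with $\gamma$ fixed. We use only that $P(0,\lambda)=0$, that $P(t,\lambda)/t\to\lambda$ as $t\downarrow0$, and that $P(t,\lambda)$ is constant for $t\ge\gamma\lambda$.

The *oracle estimator* $(\hat\mu,\hat\beta)=(Z\hat\alpha,\hat\beta)$ minimizes the first term of $Q_n$ over the subspace

$$\mathcal M=\{(Z\alpha,\beta):\ \alpha\in\mathbb R^K,\ \beta_j=0\text{ for }j>q\}.$$

Let $\hat{\mathcal G}$ be the partition defined by equal values of $\hat\mu_i$, and let $\hat b_j=\sum_{k\le s}\hat\beta_{jk}\hat\phi_{jk}$. As in [14], errors are measured in the rescaled coordinates $\check\beta_{jk}=\sigma_{jk}\hat\beta_{jk}$ and $\tilde\beta^0_{jk}=\sigma_{jk}\beta^0_{jk}$, $k\le s$. Rescaling does not affect local minimality.

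## 3. Theoretical properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. Bounds and limits in the conditions are uniform over subjects, predictors and components. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Put

$$r_n=(K+qs+q^2)^{1/2}.$$

The conditions of [14] are the following, together with (CA1)–(CA2) in Appendix A.

**(C1)** For each $N\ge1$, the quantities $\sup_t\mathrm E|x_{ij}(t)|^N$ and $\mathrm E|\xi_{ijk}/\sigma_{jk}|^N$ are bounded. So is $\sup_{t\ne t'}\mathrm E\{|t-t'|^{-\varrho}|x_{ij}(t)-x_{ij}(t')|\}^N$ for some $\varrho=\varrho(N)>0$. The curves are almost surely twice continuously differentiable, and $\int\mathrm E\{x_{ij}''(t)\}^4dt\le C$.

**(C2)** For some $a>1$, $ck^{-a}\le v_{jk}\le Ck^{-a}$ and $v_{jk}-v_{j,k+1}\ge ck^{-a-1}$.

**(C3)** For some $b>2$, $|\beta^0_{jk}|\le Ck^{-b}$.

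**(C4)** $\Pr(|u^\top\epsilon|>t\|u\|_2)\le2\exp(-ct^2)$ for all $u\in\mathbb R^n$ and $t>0$.

**(C5)** $g^{-1}s^{a/2+1}(qsn^{1/2}+Kg_{\max}^{1/2})\to0$, $s^{2a+2}/n\to0$ and $s^{2b-1}/n\to\infty$.

**(C6)** The tuning parameters tend to zero and satisfy

$$\min_{k\ne l}|\alpha^0_k-\alpha^0_l|/\lambda_1\to\infty,\qquad nr_n^2/g^2=o(\lambda_1^2),$$

$$\min_{j\le q}\|\beta^0_j\|_2/\lambda_2\to\infty,\qquad \max\{ns^ar_n^2/g^2,\ s^3/n,\ s\log(ps)/n\}=o(\lambda_2^2).$$

**(C7)** $\lambda_{\min}(U)\ge cg/n$, where $U=\operatorname{diag}(Z^\top Z/n,\Sigma)$ and $\Sigma$ is the covariance matrix of $(\xi_{ijk}/\sigma_{jk})_{j\le q,\,k\le s}$.

A minimum over an empty set is $+\infty$. We also name a bound that is used in [14] but is not listed among its conditions.

**(C0)** $V_n:=\max_{j>q}\hat v_{j1}=O_p(1)$.

**Remark 1.** Just before its equations (B.16) and (B.18), the proof in [14] asserts that $\max_{j>q,k\le s}\|\xi_{jk}\|_2^2=O_p(n)$ and $\max_{j>q,k\le s}\|\hat\xi_{jk}-\xi_{jk}\|_2^2=O_p(s^2)$. Since $n\hat v_{j1}=\|\hat\xi_{j1}\|_2^2$, these assertions contain (C0). Separately, the printed (C2) uses one constant for the upper bound on $v_{jk}$ and the lower bound on the gap. That is impossible at $k=1$, so we let the constants differ.

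**Theorem 1.** *Let $K\ge1$. Under (C1)–(C7) and (CA1)–(CA2), the oracle estimator is unique with probability tending to one and satisfies*

*(i)* $\Pr(\hat{\mathcal G}=\mathcal G^0)\to1$;

*(ii)* $\Pr(\hat b_{q+1}=\cdots=\hat b_p=0)\to1$;

*(iii)* $\|(\hat\alpha,\check\beta)-(\alpha^0,\tilde\beta^0)\|_2=O_p(r_ng^{-1/2})$.

*If (C0) also holds, then with probability tending to one it is a strict local minimizer of $Q_n$.*

**Remark 2.** Since $g\le n$, part (iii) implies the rate $r_nn^{1/2}/g$ of [14]. It also bounds $\|\hat\mu-\mu^0\|_\infty$ and $n^{-1/2}\|\hat\mu-\mu^0\|_2$. The hypothesis $g\gg r_nn^{1/2}$ of [14] already follows from (C6). The case $K=1$ gives Theorem 2 of [14], with the same two corrections.

The next two propositions concern those corrections. Neither is used in the proof of Theorem 1.

**Proposition 1.** *Under (C1), (C6) and (CA1)–(CA2), condition (C0) holds in each of the following cases:*

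*(a) $p=O(n)$;*

*(b) $p=O(n^C)$, and the measurement errors have uniformly bounded moments of each order;*

*(c) the observed values $o_{ijl}$ of the curves satisfy $\mathrm E\exp(c\,o_{ijl}^2)\le C$.*

**Proposition 2.** *(a) Assume (C1)–(C7), (CA1)–(CA2) and $\epsilon\sim N(0,I_n)$. No sequence of local minimizers of $Q_n$ satisfies (i), (ii) and the bound printed in [14],*

$$\|(\hat\mu,\check\beta)-(\mu^0,\tilde\beta^0)\|_2=O_p(r_nn^{1/2}/g).$$

*(b) Let $p=p_n$ satisfy $\log p_n/\log n\to\infty$ and $\log p_n\le n^{1/2}$. There is a model with $K=2$ satisfying (C1)–(C7) and (CA1)–(CA2) in which no sequence of local minimizers satisfies (i)–(iii), even with the rate in (iii) weakened to $r_nn^{1/2}/g$.*

## 4. Conclusions

With its intercept bound read for the distinct intercepts and with (C0) made explicit, the oracle property of [14] follows from two short lemmas. The score estimate controls both the design matrix and the approximation error, and it is needed only for the important predictors. As in [14], the result concerns a local minimizer. It does not assert that this minimizer is global or that a particular algorithm finds it.

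## Appendix

Appendix A gives the sampling conditions and the standard smoothing bound. Appendix B proves Theorem 1, and Appendix C proves the propositions.

### Appendix A. Regularity assumptions

For $l\le m_{ij}$ we observe $o_{ijl}$, which equals $x_{ij}(t_{ijl})$ plus a measurement error. We use the usual measurement model, left implicit in [14]. The errors are centred, have bounded variance, and are independent of each other and of the curves. Smoothing kernels are symmetric.

**(CA1)** The grid is $t_{ijl}=F_{ij}^{-1}\{l/(m_{ij}+1)\}$, where the distribution functions $F_{ij}$ have uniformly smooth densities on $[0,1]$ with values in $[c,C]$. The bandwidths satisfy $h_{ij}\asymp h_j$. The kernel $\kappa$ is a smooth density with compact support.

**(CA2)** With $m_j=\min_im_{ij}$, the grid spacings are $O(m_j^{-1})$, $h_j\asymp m_j^{-1/5}$ and $m_jn^{-5/4}\to\infty$.

We recall the bias and variance calculation for local linear smoothing; compare [11, Section 1.6]. Drop $i,j$, and put $z_l=(t_l-t)/h$. Then $\hat x(t)=\sum_l\omega_l(t)o_l$, where

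$$\omega_l(t)=\frac{\kappa(z_l)}{mh}(1,0)B^{-1}(1,z_l)^\top,\qquad B=\frac1{mh}\sum_l\kappa(z_l)(1,z_l)^\top(1,z_l).$$

The $z_l$ have spacings of exact order $(mh)^{-1}\to0$ and range over at least one half of the support of $\kappa$. Hence $\lambda_{\min}(B)\ge c$ for large $n$, and

$$|\omega_l(t)|\le C(mh)^{-1}\mathbf 1(|t_l-t|\le Ch),\qquad \sum_l|\omega_l(t)|\le C.\tag{A.1}$$

Given $x$, the variance of $\hat x(t)$ is therefore at most $C/(mh)$. The weights reproduce affine functions, so Taylor's formula bounds the bias by $Ch\int_{|u-t|\le Ch}|x''(u)|\,du$. The integrated squared bias is thus at most $Ch^4\|x''\|^2$. By (CA2),

$$\mathrm E(\|\hat x_{ij}-x_{ij}\|^2\mid x_{ij})\le C(1+\|x_{ij}''\|^2)/n.\tag{A.2}$$

### Appendix B. Auxiliary lemmas and proof of Theorem 1

**Lemma 1.** *Under (C1), (C2) and (CA1)–(CA2), there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cqs^{a+3}/n$ such that*

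$$\mathrm E\big(\mathbf 1_{\mathcal E}\|\hat\xi_{jk}-\xi_{jk}\|_2^2\big)\le Ck^2\qquad(j\le q,\ k\le s).$$

**Proof.** Fix $j$ and drop it from the notation. Define $X,\hat X:L^2[0,1]\to\mathbb R^n$ by

$$Xf=n^{-1/2}(\langle x_i,f\rangle)_{i\le n},\qquad \hat Xf=n^{-1/2}(\langle\hat x_i,f\rangle)_{i\le n}.$$

The operator $H(u,f)=(\hat Xf,\hat X^*u)$ on $\mathbb R^n\oplus L^2[0,1]$ is self-adjoint and has finite rank. Its positive eigenvalues are the nonzero numbers $\hat\sigma_k=\hat v_k^{1/2}$. The corresponding eigenvectors are $(\hat u_k,\hat\phi_k)$, where $\hat u_k=\hat\xi_k/(n^{1/2}\hat\sigma_k)$ has unit length. We compare them with

$$w_k=(u_k,\phi_k),\qquad u_k=\xi_k/(n^{1/2}\sigma_k).$$

*Residuals.* Put $\eta_{kl}=u_k^\top u_l-\mathbf 1(k=l)$. This is an average of independent centred variables, so $\mathrm E\eta_{kl}^2\le C/n$ by (C1). For $D=\hat X-X$ we have

$$\|D\|^2\le\frac1n\sum_i\|\hat x_i-x_i\|^2,\qquad \|D^*u_k\|^2\le\frac1n\sum_i\frac{\xi_{ik}^2}{v_k}\|\hat x_i-x_i\|^2 .$$

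Both have expectation at most $C/n$, by (A.2), (C1) and the Cauchy–Schwarz inequality. Since $X\phi_l=\sigma_lu_l$ for every $l$, and each $x_i$ lies almost surely in the closed span of the $\phi_l$,

$$(H-\sigma_k)w_k=\Big(D\phi_k,\ D^*u_k+\sum_{l\ge1}\sigma_l\eta_{kl}\phi_l\Big).$$

Let $\rho_k$ be the norm of this vector. As $\sum_lv_l\le C$, we obtain

$$\mathrm E\rho_k^2\le C/n.\tag{B.1}$$

*The remaining eigenvalues.* Let $\tau=(\sum_{k,l>s}v_kv_l\eta_{kl}^2)^{1/2}$, so that $\mathrm E\tau^2\le Cs^{2-2a}/n$. If $f$ is a unit vector orthogonal to $\phi_1,\dots,\phi_s$ and $f_k=\langle f,\phi_k\rangle$, then

$$\|Xf\|_2^2=\sum_{k>s}v_kf_k^2+\sum_{k,l>s}\sigma_k\sigma_l\eta_{kl}f_kf_l\le v_{s+1}+\tau .$$

Put $\rho_0=\tau/\sigma_{s+1}+\|D\|$. The min–max principle and $a>1$ give

$$\hat\sigma_{s+1}\le\sigma_{s+1}+\rho_0,\qquad \mathrm E\rho_0^2\le C(s^{2-a}+1)/n\le Cs/n.\tag{B.2}$$

*Comparison.* By (C2), we can choose $c$ so that the decreasing sequence $\delta_k=c\sigma_k/k$ satisfies $2\delta_k\le\sigma_k-\sigma_{k+1}$. By (B.1), (B.2) and Markov's inequality, the event $\sum_{k=0}^s\rho_k^2<\delta_s^2$ fails with probability at most $Cs^{a+3}/n$. Let $\mathcal E$ be the intersection of these events over $j\le q$, and work on $\mathcal E$.

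The $s$ intervals $I_k=(\sigma_k-\delta_k,\sigma_k+\delta_k)$, $k\le s$, are disjoint, and by (B.2) they lie above $\hat\sigma_{s+1}$. Since $\|w_k\|\ge1$, the operator $H$ has an eigenvalue within $\rho_k$ of $\sigma_k$, and hence in $I_k$. At most $s$ eigenvalues, counted with multiplicity, exceed $\hat\sigma_{s+1}$. So $I_k$ contains exactly one, namely $\hat\sigma_k$, and $|\hat\sigma_k-\sigma_k|\le\rho_k$.

Let $t(\hat u_k,\hat\phi_k)$ be the projection of $w_k$ on this eigenspace. All other eigenvalues are at distance at least $\delta_k$ from $\sigma_k$, so

$$\|(u_k-t\hat u_k,\ \phi_k-t\hat\phi_k)\|\le\rho_k/\delta_k<1 .$$

The second coordinate and the sign convention force $t>0$, and then $|t-1|\le\rho_k/\delta_k$. The first coordinate now gives $\|u_k-\hat u_k\|_2\le2\rho_k/\delta_k$. Therefore

$$n^{-1/2}\|\hat\xi_k-\xi_k\|_2=\|\hat\sigma_k\hat u_k-\sigma_ku_k\|_2\le\rho_k+2\sigma_k\rho_k/\delta_k\le Ck\rho_k .$$

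Square and apply (B.1). □

**Lemma 2.** *Suppose that the oracle estimator is unique, and let $e=y-\hat\mu-\sum_j\hat\Xi_j\hat\beta_j$. It is a strict local minimizer of $Q_n$ whenever*

$$\min_{k\ne l}|\hat\alpha_k-\hat\alpha_l|>\gamma\lambda_1,\qquad \min_{j\le q}\|\hat\beta_j\|_2>\gamma\lambda_2,\tag{B.3}$$

$$2\|e\|_2<g\lambda_1,\qquad \max_{j>q}\|\hat\Xi_j^\top e\|_2<n\lambda_2.\tag{B.4}$$

**Proof.** Add a small increment $(\nu,f)$ to $(\hat\mu,\hat\beta)$. By (B.3), the penalties between subgroups and on important predictors do not change. The normal equations say that $\hat\Xi_j^\top e=0$ for $j\le q$ and that $e$ sums to zero on each subgroup. The latter gives

$$e^\top\nu=\sum_{k}\frac1{|G_k|}\sum_{i<i'\text{ in }G_k}(e_i-e_{i'})(\nu_i-\nu_{i'}).$$

Expanding the square, the change in $Q_n$ is therefore at least

$$\begin{aligned}
\frac12\Big\|\nu+\sum_j\hat\Xi_jf_j\Big\|_2^2
&+\sum_k\sum_{i<i'\text{ in }G_k}\Big\{P(|\nu_i-\nu_{i'}|,\lambda_1)-\frac{2\|e\|_2}{g}|\nu_i-\nu_{i'}|\Big\}\\
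&+\sum_{j>q}\Big\{nP(\|f_j\|_2,\lambda_2)-\|\hat\Xi_j^\top e\|_2\|f_j\|_2\Big\}.
\end{aligned}$$

By (B.4) and $P(t,\lambda)/t\to\lambda$, each term in braces is positive when its argument is small and nonzero. If all these arguments vanish, then $(\nu,f)\in\mathcal M$. In that case uniqueness makes the first term positive unless $(\nu,f)=0$. □

**Proof of Theorem 1.** Step 1 treats the least squares fit, and Step 2 verifies (B.4). The first part of (C5) gives $nq^2s^{a+4}=o(g^2)$. Since $g\le n$,

$$nq^2s^2=o(g^2),\qquad qs^{a+3}=o(g).\tag{B.5}$$

In particular, the event of Lemma 1 has probability tending to one.

**Step 1.** Let $W$ consist of the columns of $Z$ and the columns $\xi_{jk}/\sigma_{jk}$ for $j\le q$, $k\le s$. Define $\hat W$ in the same way from $\hat\xi_{jk}/\sigma_{jk}$.

The matrix $W^\top W$ has mean $nU$, and its block $Z^\top Z$ is nonrandom. An entry pairing $G_l$ with a score has variance $|G_l|$, and an entry pairing two scores has variance at most $Cn$. With Lemma 1 and (B.5), this gives

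$$\mathrm E\|W^\top W-nU\|_F^2\le Cnq^2s^2=o(g^2),\qquad \mathrm E\big(\mathbf 1_{\mathcal E}\|\hat W-W\|_F^2\big)\le Cqs^{a+3}=o(g).$$

By (C7) and the triangle inequality, with probability tending to one,

$$\|\hat W\theta\|_2\ge cg^{1/2}\|\theta\|_2\quad\text{for all }\theta.\tag{B.6}$$

On this event the oracle estimator is unique.

Let $\theta^0=(\alpha^0,\tilde\beta^0_1,\dots,\tilde\beta^0_q)$ and $\hat\theta=(\hat\alpha,\check\beta_1,\dots,\check\beta_q)$. The model reads $y=\hat W\theta^0+d+\epsilon$, where

$$d=\sum_{j\le q}\Big\{\sum_{k\le s}\beta^0_{jk}(\xi_{jk}-\hat\xi_{jk})+\sum_{k>s}\beta^0_{jk}\xi_{jk}\Big\}.$$

By Lemma 1, (C2), (C3) and the last part of (C5),

$$\mathrm E(\mathbf 1_{\mathcal E}\|d\|_2)\le Cq\Big(\sum_{k\le s}k^{1-b}+n^{1/2}\sum_{k>s}k^{-b-a/2}\Big)\le Cq(1+n^{1/2}s^{1/2-b})\le Cq.\tag{B.7}$$

Let $\Pi$ be the orthogonal projection on the column space of $\hat W$. It is independent of $\epsilon$ and has rank at most $K+qs$. Condition (C4) gives $\mathrm E(u^\top\epsilon)^2\le C$ for unit vectors $u$, so $\mathrm E\|\Pi\epsilon\|_2^2\le C(K+qs)$. Hence

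$$\|\hat W(\hat\theta-\theta^0)\|_2=\|\Pi(\epsilon+d)\|_2=O_p(r_n),$$

and (B.6) proves (iii). By (C2) and (C6), it follows that

$$\|\hat\alpha-\alpha^0\|_2=o_p(\lambda_1),\qquad \max_{j\le q}\|\hat\beta_j-\beta_j^0\|_2\le Cs^{a/2}\|\hat\theta-\theta^0\|_2=o_p(\lambda_2).$$

The separation conditions in (C6) now give (B.3) with probability tending to one. This proves (i), and (ii) holds by construction.

**Step 2.** The residual is $e=(I-\Pi)(\epsilon+d)$. By (C4), (B.7) and (C6),

$$\|e\|_2=O_p(n^{1/2}+q)=O_p(n^{1/2}r_n)=o_p(g\lambda_1).$$

The columns of $\hat\Xi_j$ are orthogonal with squared lengths $n\hat v_{jk}$, so $\|\hat\Xi_j\|^2\le nV_n$ for $j>q$. Condition on the design and apply (C4) to the vectors $(I-\Pi)\hat\xi_{jk}$, of which there are at most $ps$. A union bound gives

$$\max_{j>q,\,k\le s}|\hat\xi_{jk}^\top(I-\Pi)\epsilon|\le C\{nV_n\log(ps)\}^{1/2}$$

with probability at least $1-2/(ps)$. This tends to one because (C5) forces $s\to\infty$. On that event,

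$$\max_{j>q}\|\hat\Xi_j^\top e\|_2\le(nV_n)^{1/2}\big[C\{s\log(ps)\}^{1/2}+\|d\|_2\big].$$

Condition (C6) gives $s\log(ps)+q^2=o(n\lambda_2^2)$. By (C0) and (B.7), the right side is therefore $o_p(n\lambda_2)$. Thus (B.4) holds with probability tending to one, and Lemma 2 completes the proof. □

### Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $T_{ij}=\|\hat x_{ij}\|^2$. An eigenvalue is at most the trace, so $\hat v_{j1}\le n^{-1}\sum_iT_{ij}$.

(a) Use $T_{ij}\le2\|x_{ij}\|^2+2\|\hat x_{ij}-x_{ij}\|^2$. Averaged over $i$, the first term has bounded mean and variance $O(1/n)$. The second has mean $O(1/n)$ by (A.2). Chebyshev's and Markov's inequalities, with a union bound over $O(n)$ predictors, give (C0).

For the other two cases, (A.1) and the Cauchy–Schwarz inequality bound $T_{ij}$ by a constant times a nonrandom convex combination of the $o_{ijl}^2$. We apply Jensen's inequality to this combination.

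(b) Each moment of $T_{ij}$ is bounded. By independence over $i$, the $2N$th central moment of $n^{-1}\sum_iT_{ij}$ is $O(n^{-N})$. Choose an integer $N$ with $p/n^N\to0$, and use Markov's inequality and a union bound.

(c) We have $\mathrm E\exp(cT_{ij})\le C$. Hence $\Pr(n^{-1}\sum_iT_{ij}>A)\le\{C\exp(-cA)\}^n\le\exp(-n)$ for a large constant $A$. Condition (C6) gives $\log p=o(n)$, so a union bound applies. □

**Proof of Proposition 2.** Suppose a sequence of local minimizers satisfies (i), (ii), and (iii) at the rate $r_nn^{1/2}/g$. By (C2) and (C6), with probability tending to one it lies in $\mathcal M$ and satisfies (B.3). The penalties are then constant near it within $\mathcal M$, so it locally minimizes the squared loss on $\mathcal M$. By (B.6), it equals the oracle estimator with probability tending to one. Given (i), the printed bound implies this form of (iii). It therefore suffices to consider the oracle estimator in both parts.

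(a) Given the design and (B.6), $\hat\alpha_1$ is normal with variance $\{(\hat W^\top\hat W)^{-1}\}_{11}\ge1/|G_1|$. Since $\|\hat\mu-\mu^0\|_2\ge|G_1|^{1/2}|\hat\alpha_1-\alpha_1^0|$, we get

$$\Pr(\|\hat\mu-\mu^0\|_2\le1/2)\le1/2+o(1).$$

But the printed rate tends to zero by (C6).

(b) Let $R$ take the value $m^3$ with probability $p_m^{-1/2}$ for each sufficiently large integer $m$, and the value $1$ otherwise. Since $p_m$ grows faster than every power of $m$, this defines a distribution with all moments finite. With independent copies $R_{ij}$ and independent symmetric signs $S_{ijk}$, put

$$x_{ij}(t)=R_{ij}\sum_{k\ge1}k^{-4}S_{ijk}\sqrt2\cos(k\pi t).$$

Observe these curves without error at $n^2$ equally spaced points, and use bandwidth $n^{-2/5}$. Take two subgroups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ with intercepts $0$ and $1$. Let

$$q=1,\quad b_1(t)=\sqrt2\cos(\pi t),\quad \epsilon\sim N(0,I_n),\quad s=\lceil n^{1/20}\rceil,\quad \lambda_1=\lambda_2=n^{-1/10}.$$

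Each curve and its first two derivatives are bounded by $CR_{ij}$. Also $v_{jk}=k^{-8}\mathrm ER^2$ and $\Sigma=I$. Substitution verifies (C1)–(C7) and (CA1)–(CA2) with $a=8$ and $b=11$. The bias bound in Appendix A gives $R_{ij}/2\le\|\hat x_{ij}\|\le3R_{ij}$ for large $n$.

Step 1 does not use (C0), and it gives $\|e-\epsilon\|_2=O_p(r_n)=o_p(n^{1/2})$. So an index $i_*$ maximizing $|e_i|$ satisfies $|e_{i_*}|\ge1/2$ with probability tending to one.

The residual $e$ is independent of the predictors $j>1$, and $\Pr(R>n)=o(1/n)$. Given $e$, the events

$$\{R_{i_*j}=n^3,\ \ R_{ij}\le n\text{ for all }i\ne i_*\},\qquad j>1,$$

are therefore independent, each with probability at least $p^{-1/2}/2$ for large $n$. With probability tending to one, one of them occurs.

For that $j$, the leading score vector satisfies $\|\hat\xi_{j1}\|_2\ge\|\hat x_{i_*j}\|\ge n^3/2$, while $\sum_{i\ne i_*}|\hat\xi_{ij1}|\le3n^2$. Hence, for large $n$,

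$$|\hat\xi_{j1}^\top e|\ge|e_{i_*}|\,(n^3/2-6n^2)>n\lambda_2 .$$

Since $P(t,\lambda_2)\le\lambda_2t$, a small change in $\beta_{j1}$ decreases $Q_n$. Thus, with probability tending to one, the oracle estimator is not a local minimizer. □

## References

[1] C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.

[2] P. Hall, J.L. Horowitz, Methodology and convergence rates for functional linear regression, Ann. Statist. 35 (2007) 70–91.

[3] J. Jeon, S. Kwon, H. Choi, Homogeneity detection for the high-dimensional generalized linear model, Comput. Statist. Data Anal. 114 (2017) 61–74.

[4] M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, 2018, arXiv:1802.02869.

[5] S. Jung, Adjusting systematic bias in high dimensional principal component scores, 2017, arXiv:1708.05026.

[6] D. Kong, K. Xue, F. Yao, H.H. Zhang, Partially functional linear regression in high dimensions, Biometrika 103 (2016) 147–159.

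[7] S. Ma, J. Huang, A concave pairwise fusion approach to subgroup analysis, J. Amer. Statist. Assoc. 112 (2017) 410–423.

[8] G.W. Stewart, J.-G. Sun, Matrix Perturbation Theory, Academic Press, Boston, 1990.

[9] X. Sun, B. Zhao, F. Xue, Generalized heterogeneous functional model with applications to large-scale mobile health data, 2026, arXiv:2601.10994.

[10] Y. Sun, Z. Liu, W. Wang, Subgroup analysis for the functional linear model, 2022, arXiv:2211.15051.

[11] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[12] P.-Å. Wedin, Perturbation bounds in connection with singular value decomposition, BIT 12 (1972) 99–111.

[13] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.

[14] X. Zhang, Q. Zhang, S. Ma, K. Fang, Subgroup analysis for high-dimensional functional regression, J. Multivariate Anal. 192 (2022) 105100.

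[15] H. Zhou, D. Wei, F. Yao, Theory of functional principal component analysis for discretely observed data, 2022, arXiv:2209.08768.
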